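# How Fast Does the Version Space Converge on (Very) Ambiguous Examples?

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the error of DNF hypotheses that are compatible with $m$ ambiguous examples. Instances consist of independent, identically distributed tables, and each attribute is hidden independently with a fixed probability $p$. Suppose that terms mention at most $k$ tables. As $k\to\infty$, over a wide range of numbers of tables, the worst-case learning curve of the Version Space is $m^{-1/\Lambda^k}$, and its simplest elements attain this curve. The constant $\Lambda$ is computed from one table, and equals $1+p$ for uniform Boolean attributes. For $s$-term DNF on at least $s\log_2 s$ and at most polynomially many uniform Boolean attributes, convergence to a fixed small error takes $\exp(\Theta(s^{\log_2(1+p)}))$ examples. The simplest compatible DNF needs that many, whereas polynomially many suffice for the compatible $s$-term DNF with the most models. The upper bounds rest on a coding inequality for DNF under erasures.

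**Keywords:** Propositional concept learning, Ambiguity, Version Space, Random restrictions.

## 1 Introduction

We are interested in the number of incomplete examples that a purely logical learner needs. Following Hirsh (1994), Bouthinon, Soldano & Ventos (2009) represent an incomplete observation as an *ambiguous example*, the set of its *possibilities*. A hypothesis is *compatible*$^+$ with a positive example if it covers some possibility, and *compatible*$^-$ with a negative one if it leaves some possibility uncovered. The compatible hypotheses form the Version Space (Mitchell, 1982). Their algorithm LE$_a$ looks for a simple element of this space, and stores each example as a product of *tables* determined by the background knowledge. They show that the Version Space of $k$-term $k$-DNF converges, but give no rate. We ask what the rate is for larger DNF, how it depends on the tables, and whether preferring simple hypotheses helps.

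To see the difficulty, describe birds by independent fair Boolean attributes, each hidden with probability $p=0.9$. The rule *red* $\wedge$ *migratory* $\wedge$ *light* covers one bird in eight. Yet it is compatible$^+$ with a fraction $0.95^3\approx0.86$ of the descriptions, which is $(1+p)^3$ times more. Ten such rules on distinct attributes leave 26% of the birds uncovered. Even if all birds fly, an example contradicts these ten rules with probability below $4\cdot10^{-9}$.

Our main inequality says that no arrangement of overlapping rules, with any signs, hides its errors appreciably better than such disjoint rules. It has three consequences when attributes are hidden independently.

1. For independent, identically distributed tables, we obtain the limiting worst-case learning curve of width-$k$ DNF as $k\to\infty$, with its leading constant (Proposition 4).
2. For $s$-term DNF on uniform Boolean attributes, convergence to error $\varepsilon\le1/8$ takes $\exp(\Theta(s^\gamma\ln^{1-\gamma}(1/\varepsilon)))$ examples, where $\gamma=\log_2(1+p)$. This holds when $s/\ln(1/\varepsilon)$ is large and there are at least $s\log_2s$ attributes, up to a factor linear in the number of attributes (Proposition 5).
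3. On uniform Boolean attributes, the simplest compatible DNF can need $\exp(\Omega(s^\gamma))$ examples, while another element of the Version Space needs only polynomially many (Propositions 6 and 7).

All proofs are in the Annex.

## 2 Refutation of DNF formulas by ambiguous examples

Fix $0<p<1$ and let $q=1-p$. There are $n$ tables of $\ell$ Boolean attributes each. The background knowledge restricts each table to a set $\Omega\subseteq\{0,1\}^\ell$ of valid *rows*, with $|\Omega|\ge2$. An instance $x\in\Omega^n$ has independent rows, drawn from a distribution $\mu$ of full support on $\Omega$. We also write $\mu$ for products of this distribution. The *Boolean case* is $\ell=1$, $\Omega=\{0,1\}$, with $\mu$ uniform.

The instance is labelled by a target concept $c$. Each attribute is then hidden independently with probability $p$. The ambiguous example $e=e_1\times\dots\times e_n$ is the set of valid instances that agree with $x$ on the visible attributes. An example *refutes* a hypothesis that is not compatible with it. The learner receives $m$ independent examples. Error is measured on complete instances: $\mathrm{err}(h)=\mu(h\ne c)$.

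A *term* is a conjunction of literals, and its *width* is the number of tables it mentions. A *cell* is a term that fixes a valid row in each table it mentions. Let $\mathcal H_k$ be the set of functions that have a DNF with terms of width at most $k$. Each such function is a union of cells of width at most $k$, so
$$\ln|\mathcal H_k|\le(1+n|\Omega|)^k .$$

**Definition 1 (inflation of a table)**
*Let $d$ be the Hamming distance. Put*
$$\Lambda_y(z)=\frac1{\mu(y)}\sum_{u\in\Omega}\mu(u)\,z^{d(u,y)},\qquad \Lambda(z)=\max_{y\in\Omega}\Lambda_y(z).$$
*The inflation is $\Lambda=\Lambda(p)>1$. We fix a row $y^*$ that attains it and write $b=\mu(y^*)$.*

Thus $\Lambda_y(p)$ is the probability that $y$ is a possible row, divided by the probability that it is the true row. For $k\ge1$ define
$$A_k=\sum_{r\ge1}\frac{\Lambda(p^r)^k-1}{r},\qquad L_k=A_k+\ell k\ln\frac1q .$$
We show in the Annex that, for a fixed table and fixed $p$,
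$$L_k=(1+o(1))\,\Lambda^k\qquad(k\to\infty).\tag{1}$$

**Definition 2 (exclusion probability)**
*$Z_h(x)$ is the probability, given the instance $x$, that $h$ covers no possibility of $e$. For $\lambda>0$, let*
$$\Phi_\lambda(h)=\sum_{x:\,h(x)=0}\mu(x)\,Z_h(x)^{-\lambda}.$$

Adding a rule to $h$ removes some instances from this sum and increases the contribution of the others. For the right $\lambda$, the first effect always prevails.

**Proposition 1**
*Let $k\ge1$ and $\lambda=1/L_k$. If $h,g\in\mathcal H_k$ and $h$ implies $g$, then $\Phi_\lambda(g)\le\Phi_\lambda(h)$. In particular, $\Phi_\lambda(h)\le1$ for every $h\in\mathcal H_k$.*

The bound depends neither on $n$ nor on the number of terms. To see that it is sharp, take disjoint blocks of $k$ tables. Let $c_i$ be the cell that requires the row $y^*$ throughout block $i$, and let $R_N=c_1\vee\dots\vee c_N$.

**Proposition 2**
*Let $h\in\mathcal H_k$, and let $S$ be any set of instances not covered by $h$. Then*
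$$\Pr[\,x\in S\text{ and }h\text{ covers no possibility of }e\,]\ \ge\ \mu(S)^{1+L_k}.$$
*For $h=R_N$ and $S=h^{-1}(0)$, this probability is at most $\mu(S)^{\Lambda^k}$.*

In the Boolean case this is a statement about random restrictions. Take a $k$-CNF satisfied by a fraction $\alpha$ of the assignments. A random restriction with star probability $p$ makes it identically true with probability at least $\alpha^{(1+o(1))(1+p)^k}$, and this exponent is asymptotically optimal.

## 3 Convergence

### 3.1 DNF of bounded width

A false positive is exposed as soon as the tables of one term are visible. False negatives are handled by Proposition 2.

**Proposition 3**
*Let $0<\varepsilon<1$ satisfy $(1+L_k)\varepsilon^{L_k}\le q^{\ell k}$. This holds for all $k$ if $\varepsilon\le1/8$, and for all large $k$ if $\varepsilon$ is fixed. For any target, if*
$$m\ \ge\ (1/\varepsilon)^{1+L_k}\,\ln(|\mathcal H_k|/\delta),$$
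*then with probability at least $1-\delta$ every compatible $h\in\mathcal H_k$ has error at most $\varepsilon$.*

The natural scale is therefore $\ln m\approx\Lambda^k$. On this scale the worst-case error has a limit, and the simplest hypotheses attain it.

**Proposition 4**
*Fix the table, $p$, and $\theta,\eta>0$. Let $k\to\infty$, with*
$$m=\lceil\exp(\theta\Lambda^k)\rceil,\qquad n\ge k^2\lceil b^{-k}\rceil,\qquad k\ln n=o(\Lambda^k).$$

*(a) For any targets, with probability tending to $1$, every compatible $h\in\mathcal H_k$ has error at most $\exp(-\theta)+\eta$.*

*(b) Let the target be $R_N\in\mathcal H_k$, with $N=k\lceil b^{-k}\rceil$. With probability tending to $1$, every DNF with the fewest terms among the compatible DNF of width at most $k$ has error at least $\exp(-\theta)-\eta$.*

In this regime the worst-case error is $m^{-1/\Lambda^k}+o(1)$. For small $\theta$, the simplest hypothesis is wrong on almost every instance, although $m$ is doubly exponential in $k$.

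### 3.2 DNF with a bounded number of terms

We now take the Boolean case, allow terms of any width, and put $\gamma=\log_2(1+p)$. For instance, $\gamma\approx0.58$ when $p=0.5$, and $\gamma\approx0.93$ when $p=0.9$.

**Proposition 5**
*In the Boolean case there is a constant $C$, depending only on $p$, with the following property. Let $0<\varepsilon\le1/8$, $\Delta=\ln(1/\varepsilon)$, $s\ge C\Delta$ and $E=s^\gamma\Delta^{1-\gamma}$.*

*(a) For any target, if $m\ge\exp(5E)\,(2sn+\ln(1/\delta))$, then with probability at least $1-\delta$ every compatible DNF with at most $s$ terms has error at most $\varepsilon$.*

*(b) If $n\ge s\log_2s$ and $m\le\exp(E/2)$, there are a target and a hypothesis $h$, each with at most $s$ terms, such that $\mathrm{err}(h)>\varepsilon$ and $h$ is compatible with probability at least $1/2$.*

## 4 Choosing a DNF in the Version Space

With complete examples, a shortest consistent DNF is accurate after polynomially many examples (Blumer *et al.*, 1987). With ambiguous examples, a small part of the target already accounts for all the positive data, so a learner that seeks simplicity stops too early.

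By a *covering loop* we mean a procedure that adds one term at a time, discards the positive examples compatible$^+$ with it, and stops when none remain.

**Proposition 6**
*In the Boolean case, let $k$ be sufficiently large, $s=2^{k-1}$ and $n\ge ks$. Let the target $c$ be a disjunction of $s$ monotone terms of width $k$ on disjoint sets of attributes. Suppose that $1\le m\le\exp(s^\gamma/100)$. With probability at least $1-\exp(-s^\gamma/20)$, all of the following have error greater than $1/4$:*

*(a) every compatible DNF with the fewest terms, or with the fewest literals, no bound being placed on width;*

*(b) the output of every covering loop in which each selected term is compatible$^+$ with at least as many remaining positive examples as the terms of $c$ are on average.*

Part (b) includes the greedy loop that is given the true terms and only has to choose among them. We do not claim that the beam search of LE$_a$ always meets its condition.

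The examples nevertheless contain enough information. It suffices to change the preference.

**Proposition 7**
*In the Boolean case, let the target have at most $s$ terms, let $0<\varepsilon<1$, and suppose that*
$$m\ \ge\ \frac4\varepsilon\Big(\frac{4s}\varepsilon\Big)^{\log_2(1/q)}\Big(2sn+\ln\frac1\delta\Big).$$
*Among the compatible DNF with at most $s$ terms, choose any one with the most models. With probability at least $1-\delta$, its error is at most $\varepsilon$.*

This bounds the number of examples only. It says nothing about running time.

## 5 Effect of the background knowledge

When $\mu$ is uniform on the valid rows, $\Lambda=\max_y\sum_{u\in\Omega}p^{d(u,y)}$. Every constraint that removes a row then lowers $\Lambda$. The table below gives $\Lambda$, under the uniform distribution, for the kinds of tables in the experiments of Bouthinon *et al.* (2009).

| Table | Valid rows | $\Lambda$ |
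|---|---|---|
| One free attribute (problem M) | $0,1$ | $1+p$ |
| Two free attributes | $00,01,10,11$ | $(1+p)^2$ |
| Two attributes with $a_0\leftarrow a_1$ (problem MC) | $00,10,11$ | $1+2p$ |
| A numeric value coded by $\ell$ thresholds | $1^i0^{\ell-i}$ | less than $(1+p)/(1-p)$ |

For terms that mention $k$ pairs of attributes, the constraints of MC lower the exponent from $(1+p)^{2k}$ to $(1+2p)^k$. This agrees in direction with the reported advantage of MC over M, although those problems are too small for the asymptotics to predict accuracies. For a numeric value, the inflation stays bounded however many thresholds are used.

## 6 Related work

Independent blocking is studied by Schuurmans & Greiner (1997). The convergence result of Bouthinon *et al.* (2009, Proposition 6) allows more general distributions and hiding processes than ours. Under independent blocking it has an elementary quantitative form. The value of an $s$-term $k$-DNF is certified by at most $\max(s,k)$ attributes, so $q^{-\max(s,k)}\varepsilon^{-1}\ln(|\mathcal H|/\delta)$ examples suffice for a class $\mathcal H$ of such formulas. For the uniform distribution, Proposition 5 replaces the exponent $s$ by the optimal $s^\gamma$.

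Michael (2010) derives accuracy from consistency under an assumed bound on concealment, whereas Proposition 2 computes how well errors can be concealed. Statistical methods for incomplete examples go back at least to Decatur & Gennaro (1995). Recently, Kou, Wang & Meka (2027) determined the distribution-free sample complexity of margin halfspaces under erasures. Their lower bound applies to all learners. Ours concern the Version Space and particular ways of choosing from it.

In the Boolean case, ambiguous examples are random restrictions. The switching lemma of Håstad (1986) needs $p=O(1/k)$. For constant $p$, the lemmas of Segerlind, Buss & Impagliazzo (2004), as improved by Razborov (2015), give decision trees of depth $2^{O(k)}$. Lovett, Wu & Zhang (2020) and Rossman (2020) bound the expected number of useful terms after restriction, with factors $(4/q)^k$ and $((1+p)/q)^k$ respectively. Eldan, Wigderson & Wu (2022) bound from above the probability that a function with small influences becomes constant. To our knowledge, the sharp exponent in Proposition 2 is new even in the Boolean case.

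Several ideas are borrowed. The form of Proposition 1 follows the satisfiability coding lemma of Paturi, Pudlák & Zane (1999). For a $k$-DNF, that lemma reads $\sum_{h(x)=0}2^{-n}2^{j(x)/k}\le1$, where $j(x)$ counts the sensitive coordinates of $x$. Since $Z_h(x)\le q^{j(x)}$, letting $p\to0$ in Proposition 1 recovers it with $\exp(j(x)/2k)$ in place of $2^{j(x)/k}$. Comparing a surviving term with the same term made true is the basic step of switching lemma proofs. The formulas $R_N$ are the tribes of Ben-Or & Linial (1985), whose resistance to mild restrictions is well known. Proposition 6 uses the greedy covering analysis of Johnson (1974). Maximizing coverage while controlling false positives, as in Proposition 7, is the principle of reliable learning (Kalai, Kanade & Mansour, 2012).

## 7 Perspectives and Conclusion

For independent tables and independent blocking, one number computed from a table determines the limiting worst-case learning curve of bounded-width DNF. The slow convergence comes from false negatives, and a preference for simple hypotheses produces exactly these errors. On uniform Boolean attributes, preferring generality at a bounded size reduces the number of examples from $\exp(\Theta(s^\gamma))$ to a polynomial.

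It remains to find the exponent that replaces $\gamma$ for arbitrary terms over general tables, and to treat dependent tables. It would also be useful to test a variant of LE$_a$ that keeps adding well-supported rules after all positive examples have become compatible.

## Annex: Proofs

We write $\Phi$ for $\Phi_\lambda$. When $n=0$ there is a single instance, so $\Phi(\mathit{false})=1$ and $\Phi(\mathit{true})=0$.

### Proof of (1)

Each $\Lambda_y$ is a nonconstant polynomial with nonnegative coefficients and constant term $1$. Hence $\Lambda(p^2)<\Lambda$, and $\Lambda(z)^k-1$ is convex on $[0,1]$ and vanishes at $0$. For $r\ge2$ this gives $\Lambda(p^r)^k-1\le p^{r-2}\Lambda(p^2)^k$. Therefore
$$\Lambda^k-1\le A_k\le\Lambda^k+\frac{\Lambda(p^2)^k}{2q}.$$
Since $\Lambda>1$, (1) follows. ∎

### Adding one cell

Let $t$ be the cell that fixes a set $J$ of $w\ge1$ tables to $y\in\Omega^J$. Write instances as $(u,z)$ with $u\in\Omega^J$, and put $h_u=h(u,\cdot)$. Let $[u,y]$ be the set of $v\in\Omega^J$ that agree with $y$ on every attribute on which $u$ does. Define
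$$g_u=\bigvee_{v\in[u,y]}h_v,\qquad \sigma_w=\lambda A_w\,q^{-\lambda\ell w}.$$

**Lemma A**
*For every $\lambda>0$ and every Boolean function $h$ on $\Omega^n$,*
$$\Phi(h\vee t)-\Phi(h)\ \le\ \mu(y)\Big(\sigma_w\max_{u\ne y}\Phi(g_u)-\Phi(h_y)\Big).$$

**Proof.** The instances $(y,z)$ with $h_y(z)=0$ leave the sum. If $h$ covers no possibility of an example drawn from $(y,z)$, then $h_y$ covers no possibility of its part outside $J$. So $Z_h(y,z)\le Z_{h_y}(z)$, and the total removed is at least $\mu(y)\Phi(h_y)$.

Now take $x=(u,z)$ with $u\ne y$ and $h(x)=0$. Let $D$ be the set of attributes on which $u$ and $y$ differ, so $|D|\ge1$. The cell $t$ covers a possibility exactly when all of $D$ is hidden, which has probability $a=p^{|D|}$. Put $Z=Z_h(x)$. Let $Y$ be the probability that $h$ covers no possibility, given that $D$ is hidden. Hiding attributes only adds possibilities, so $Y\le Z$. Thus
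$$Z_{h\vee t}(x)=Z-aY\ \ge\ (1-a)Z.\tag{2}$$

If $g_u(z)=1$, then $Y=0$, because hiding $D$ makes all of $[u,y]\times\{z\}$ possible. The contribution of $x$ is then unchanged.

Suppose that $g_u(z)=0$. If $D$ is hidden and the other attributes of $J$ are visible, the part of $e$ on $J$ is exactly $[u,y]$. Hence
$$Z\ \ge\ Y\ \ge\ q^{\ell w-|D|}Z_{g_u}(z)\ \ge\ q^{\ell w-1}Z_{g_u}(z).\tag{3}$$
Put $\kappa_u=-\ln(1-a)$. Since $a\le p$, we have $\kappa_u\le\ln(1/q)$, so
$$(1-a)^{-\lambda}-1\le\lambda\kappa_u\exp(\lambda\kappa_u)\le\lambda\kappa_uq^{-\lambda}.$$
Together with (2) and (3), this gives
$$Z_{h\vee t}(x)^{-\lambda}-Z^{-\lambda}\ \le\ \lambda\kappa_u\,q^{-\lambda\ell w}\,Z_{g_u}(z)^{-\lambda}.$$

Summing over $z$ and $u$, the total increase is at most $\lambda q^{-\lambda\ell w}\sum_{u\ne y}\mu(u)\kappa_u\Phi(g_u)$. Finally, expand $\kappa_u=\sum_{r\ge1}p^{r\,d(u,y)}/r$ and factor over the tables:
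$$\sum_{u\ne y}\frac{\mu(u)}{\mu(y)}\kappa_u=\sum_{r\ge1}\frac1r\Big(\prod_{j\in J}\Lambda_{y_j}(p^r)-1\Big)\le A_w .$$
This proves the lemma. ∎

### Proof of Proposition 1

Put $\xi=\lambda\ell k\ln(1/q)$. Since $\lambda L_k=1$, we have $\lambda A_k=1-\xi$. For $w\le k$ it follows that
$$\sigma_w\le\sigma_k=(1-\xi)\exp(\xi)\le1 .$$

We use induction on $n$. The case $n=0$ is immediate. For $n\ge1$, the function $g$ is obtained from $h$ by adding cells of width between $1$ and $k$, and all intermediate functions lie in $\mathcal H_k$. So it suffices to treat $g=h\vee t$ for one such cell.

The functions $h_y$ and $g_u$ of Lemma A have width at most $k$ and are defined on fewer than $n$ tables. Since $y\in[u,y]$, the function $h_y$ implies $g_u$. By induction, $\Phi(g_u)\le\Phi(h_y)$. Lemma A now gives
$$\Phi(h\vee t)-\Phi(h)\le\mu(y)(\sigma_w-1)\Phi(h_y)\le0 .$$
The last assertion follows from $\Phi(\mathit{false})=1$. ∎

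### Proof of Proposition 2

We may assume that $S$ is nonempty. For any $h$ and any $\lambda>0$, Jensen's inequality gives
$$\mathbb E[Z_h\mid S]^{-\lambda}\le\mathbb E[Z_h^{-\lambda}\mid S]\le\Phi(h)/\mu(S).$$
Therefore
$$\Pr[\,x\in S\text{ and }h\text{ covers no possibility}\,]\ \ge\ \mu(S)^{1+1/\lambda}\,\Phi(h)^{-1/\lambda}.\tag{4}$$
The first assertion follows from Proposition 1.

Each cell $c_i$ covers the instance with probability $b^k$. It covers some possibility with probability
$$\beta=(\Lambda b)^k .$$
Different blocks are independent. By Bernoulli's inequality,
$$\Pr[R_N\text{ covers no possibility}]=(1-\beta)^N\le(1-b^k)^{N\Lambda^k},\tag{5}$$
which is the second assertion. ∎

### Proof of Proposition 3

Write $L=L_k$. If $\varepsilon\le1/8<\exp(-2)$, then $(1+L)\varepsilon^L\le\exp(-L)\le q^{\ell k}$. For fixed $\varepsilon<1$ and large $k$, the condition follows from (1).

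Let $h\in\mathcal H_k$ have false negatives of measure $\varepsilon_-$ and false positives of measure $\varepsilon_+$, with $\varepsilon_-+\varepsilon_+>\varepsilon$. A false positive satisfies some term of $h$, and it refutes $h$ whenever the tables of that term are entirely visible. By Proposition 2, one example therefore refutes $h$ with probability at least
$$\varepsilon_-^{1+L}+q^{\ell k}\varepsilon_+ .$$
This is at least $\varepsilon^{1+L}$. The claim is clear if $\varepsilon_-\ge\varepsilon$. Otherwise, by the mean value theorem,
$$\varepsilon^{1+L}-\varepsilon_-^{1+L}\le(1+L)\varepsilon^L(\varepsilon-\varepsilon_-)\le q^{\ell k}\varepsilon_+ .$$
So some such $h$ survives with probability at most $|\mathcal H_k|\exp(-m\varepsilon^{1+L})\le\delta$. ∎

### Proof of Proposition 4

(a) Fix $\varepsilon$ with $\exp(-\theta)<\varepsilon<\min(1,\exp(-\theta)+\eta)$, and take $\delta=1/k$. By (1) and the assumption on $n$, Proposition 3 requires at most $\exp((\ln(1/\varepsilon)+o(1))\Lambda^k)$ examples. This is less than $m$ for large $k$.

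(b) The negative instances of $c=R_N$ have measure
$$\alpha=(1-b^k)^N=\exp(-(1+o(1))k).$$

We first show that compatible DNF use only the cells $c_i$. Let $t$ be a cell of width at most $k$ that differs from every $c_i$. It meets at most $k$ blocks. In each such block $i$, it either contradicts $c_i$ or leaves a table free. So, given $t$, the cell $c_i$ is false with probability at least $1-b$. The blocks remain independent given $t$. With $b_0=\min_{y\in\Omega}\mu(y)$, we get
$$\mu(t\wedge\neg c)\ge b_0^k(1-b)^k\alpha .$$
Hence, with probability at least $q^{\ell k}b_0^k(1-b)^k\alpha=\exp(-O(k))$, an example is negative and all its possibilities satisfy $t$. The probability that some such $t$ receives no such example is at most
$$(1+n|\Omega|)^k\exp\big(-m\exp(-O(k))\big)=o(1).$$
A satisfiable term is a union of cells on the same set of tables. Outside this event of probability $o(1)$, every satisfiable term of every compatible DNF of width at most $k$ is therefore equivalent to some $c_i$.

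Next we show that few of the $c_i$ suffice. Put $\tau=\lceil\ln(km)/\beta\rceil=(\theta+o(1))b^{-k}$, which is at most $N$ for large $k$. The formula $R_\tau$ implies $c$, so it is compatible with all negative examples. It covers a possibility of every example, except with probability at most $m(1-\beta)^\tau\le1/k$.

With probability tending to $1$, a compatible DNF of width at most $k$ with the fewest terms is thus a union of at most $\tau$ of the $c_i$. Its error is at least $(1-b^k)^\tau-\alpha=\exp(-\theta)-o(1)$. ∎

### Proof of Proposition 5

We discard contradictory terms. There are at most $(3^n+1)^s\le\exp(2sn)$ DNF with at most $s$ terms. For (a), it suffices to show that one example refutes any such $h$ of error greater than $\varepsilon$ with probability at least $\exp(-5E)$. At least one of the following two cases applies.

*The false positives have measure at least $\varepsilon/2$.* The terms of width greater than $W=\log_2(4s/\varepsilon)$ together cover measure at most $\varepsilon/4$. So false positives of measure at least $\varepsilon/4$ satisfy a term of width at most $W$. One example then refutes $h$ with probability at least
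$$\frac\varepsilon4\,q^W=\frac\varepsilon4\Big(\frac{4s}\varepsilon\Big)^{-\log_2(1/q)}.\tag{6}$$
The negative logarithm of (6) is $O(\Delta+\ln s)$, with a constant depending on $p$. Since $\Delta\ge1$, we have $\Delta+\ln s\le\Delta(2+\ln(s/\Delta))$, whereas $E=\Delta(s/\Delta)^\gamma$. So (6) is at least $\exp(-5E)$ when $C$ is large.

*The false negatives have measure at least $\varepsilon/2$.* Put $k=\lceil\log_2(s/\Delta)\rceil$ and $\lambda=1/L_k$. We can make $k$ as large as needed by increasing $C$.

Here $\Lambda(z)=1+z$, so $A_w\ge w\ln(1/q)$. The identity $(1+z)^{w+1}-1=(1+z)((1+z)^w-1)+z$ gives
$$A_{w+1}\le(1+p)A_w+\ln(1/q)\le(1+p+1/w)A_w .$$
For large $k$ and all $w\ge k$, it follows that $\sigma_{w+1}/\sigma_w\le(1+p+1/k)q^{-\lambda}\le2$. Since $\sigma_k\le1$,
$$2^{-w}\sigma_w\le2^{-k}\qquad(w\ge k).\tag{7}$$

We claim that every DNF $f$ with at most $j$ terms, on any number of attributes, satisfies $\Phi(f)\le(1+2^{-k})^j$. We use induction on $j$. If all terms have width at most $k$, Proposition 1 applies. Otherwise write $f=f'\vee t$, where $t$ has width $w>k$, and apply Lemma A to $f'$. Each $g_u$ is obtained from $f'$ by deleting some terms and deleting the literals on $J$ from the others. So $f'$ and all the $g_u$ have at most $j-1$ terms. By (7),
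$$\Phi(f)\le\Phi(f')+2^{-k}\max_u\Phi(g_u)\le(1+2^{-k})^j .$$

In particular, $\Phi(h)\le\exp(s2^{-k})\le\exp(\Delta)$. Also $\varepsilon/2\ge\exp(-4\Delta/3)$, because $\varepsilon\le1/8$. By (4), one example refutes $h$ with probability at least $\exp(-\tfrac73(1+L_k)\Delta)$. For large $k$, (1) gives
$$1+L_k\le\tfrac{15}{14}(1+p)^k\le\tfrac{15}7(s/\Delta)^\gamma .$$
The probability is thus at least $\exp(-5E)$, which proves (a).

For (b), put $k=\lfloor\log_2(s/\Delta)\rfloor$, and let $N$ be the largest integer with $(1-2^{-k})^N>\varepsilon$. Then $N<2^k\Delta\le s$ and $kN\le n$. Take $c=\mathit{true}$ and $h=R_N$, so that $\mathrm{err}(h)>\varepsilon$. Here $\beta=((1+p)/2)^k\le1-q/2$. By the inequality in (5) and the maximality of $N$, one example refutes $h$ with probability
$$\frac{(1-\beta)^{N+1}}{1-\beta}\le\frac2q\,\varepsilon^{(1+p)^k}\le\frac2q\exp\Big(-\frac E{1+p}\Big).$$
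Since $1+p<2$ and $E\ge C^\gamma$, the product of this bound with $\exp(E/2)$ is at most $1/2$ when $C$ is large. ∎

### Proof of Proposition 6

Write $c=c_1\vee\dots\vee c_s$, and call the attributes of $c_j$ block $j$. We first show that no short DNF approximates $c$.

**Lemma B**
*Let $\tau\le s$. If a DNF $h$ has at most $\tau$ terms, or at most $k\tau$ literals, then*
$$\mathrm{err}(h)\ge\mu(c)-3\tau/s-5k2^{-k/2}.$$

**Proof.** Let $f$ be $h$ without its terms of width greater than $2k$. At most $\tau$ terms are removed, so $\mu(f\ne h)\le2^{-k}$. Call a block *heavy* if some term of $f$ mentions more than $k/2$ of its attributes. Under either assumption on $h$, at most $3\tau$ blocks are heavy.

Let $x$ be uniform. Let $x^j$ be $x$ with block $j$ set to ones, and let $\tilde x^j$ be $x$ with block $j$ resampled. Suppose that block $j$ is not heavy and that $f(x^j)=1$. A term satisfied by $x^j$ is then satisfied by $\tilde x^j$ with probability at least $2^{-k/2}$. Since $x$ and $\tilde x^j$ are exchangeable,
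$$\Pr[f(x^j)=1,\ f(x)=0]\le2^{k/2}\Pr[f(x)=1,\ f(\tilde x^j)=0].$$
When $f(x)=1$, fix a term that $x$ satisfies. Only the at most $2k$ blocks that this term meets can give $f(\tilde x^j)=0$. So the probabilities on the right sum over $j$ to at most $2k$. Consequently
$$\mu(f\wedge c)\le2^{-k}\sum_j\Pr[f(x^j)=1]\le2^{-k}\big(s\,\mu(f)+3\tau+2k2^{k/2}\big).$$
Since $s=2^{k-1}$,
$$\mathrm{err}(f)=\mu(f)+\mu(c)-2\mu(f\wedge c)\ge\mu(c)-3\tau/s-4k2^{-k/2}.$$
Passing back to $h$ costs at most $2^{-k}$. ∎

We now prove the proposition. Let $\beta=((1+p)/2)^k$. For one example, with no conditioning on its label, the number of terms $c_j$ that cover a possibility is binomial with mean $s\beta\ge s^\gamma/2$. By the Chernoff bound, it is below $s\beta/2$ with probability at most $\exp(-s^\gamma/16)$. So it is at least $s\beta/2$ for all $m$ examples, except with probability at most
$$\exp(s^\gamma/100-s^\gamma/16)\le\exp(-s^\gamma/20).$$

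On this event, for any set of positive examples, the terms of $c$ are on average compatible$^+$ with at least a fraction $\beta/2$ of the set. A loop as in (b) therefore leaves at most $m\exp(-j\beta/2)$ positive examples after $j$ steps. It selects at most
$$\tau=1+2(\ln m)/\beta\le1+s/25$$
terms.

The greedy loop that chooses among the terms of $c$ satisfies the condition in (b). Its output implies $c$, so it is also compatible with the negative examples. Hence some compatible DNF has at most $\tau$ terms and at most $k\tau$ literals.

Lemma B thus applies to every hypothesis in (a) and (b). Since $\mu(c)\ge1-\exp(-1/2)>0.39$, each has error at least $0.39-0.12-3/s-5k2^{-k/2}$. This exceeds $1/4$ for large $k$. ∎

### Proof of Proposition 7

The bound (6) holds for all $s$ and all $0<\varepsilon<1$. Take a union bound over the at most $\exp(2sn)$ DNF with at most $s$ terms. With probability at least $1-\delta$, every compatible one has false positives of measure less than $\varepsilon/2$. The target is compatible, so the chosen $h$ satisfies $\mu(h)\ge\mu(c)$. Its false negatives therefore have no greater measure than its false positives, and $\mathrm{err}(h)\le\varepsilon$. ∎
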